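# Extreme Singular Values of the Sparse Pseudoinverse of a Rotation-Invariant Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse pseudoinverse of a fat matrix is its right inverse of least entrywise $\ell^1$ norm. For Gaussian matrices its Frobenius norm is known, and with it the average amplification of noise. We determine the worst-case amplification. Let $A$ be a real $m\times n$ random matrix, $m/n\to\delta\in(0,1)$, whose law is invariant under left and right orthogonal transformations. Assume that its singular values have a limiting distribution with compact support in $(0,\infty)$, and no outliers. We prove that the largest and smallest singular values of the sparse pseudoinverse converge in probability, and we identify the limits. They are those of the Moore–Penrose pseudoinverse perturbed by independent Gaussian noise in the nullspace of $A$. In particular, the condition number has a finite limit. The result covers Gaussian matrices and uniformly random tight frames.

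## 1 Introduction

A full-rank matrix $A\in\mathbb R^{m\times n}$ with $m<n$ has infinitely many right inverses. The Moore–Penrose pseudoinverse (MPP) $A^\dagger$ amplifies noise the least, but it is generally dense. This paper measures how much stability is lost by asking for zeros.

**Sparse generalized inverses.** The sparse pseudoinverse is
$$\operatorname{spinv}(A)=\operatorname*{arg\,min}_{X}\ \sum_{ij}|x_{ij}|\quad\text{subject to}\quad AX=I .$$
For almost every $A$ it is unique and has $m^2$ nonzero entries, the smallest possible number [2, 5]. Inverting an $m\times m$ submatrix gives the same sparsity. The reason to prefer $\ell^1$ minimization is the expectation, voiced by Dokmanić and Gribonval [1], that its output is well conditioned.

**Average and worst-case stability.** The Frobenius norm of $X$ describes the response to white noise. The response to arbitrary perturbations, the frame bounds of the associated dual frame, and the condition number $\sigma_{\max}(X)/\sigma_{\min}(X)$ depend on the extreme singular values. The Frobenius norm determines $\sigma_{\max}(X)$ only up to a factor $\sqrt m$.

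**The difficulty.** Each column of $\operatorname{spinv}(A)$ solves a linear program, and all these programs share the matrix $A$. Correlations of order $1/n$ between the columns can already create an outlying singular value. Moreover, a solution depends on its right-hand side through the inverse of a square submatrix, which is ill conditioned. Concentration of Lipschitz functions is therefore far too imprecise.

**Objectives.** We address three questions.

1. Does the condition number of the sparse pseudoinverse stay bounded as the dimension grows?
2. Do its extreme singular values converge, and to what?
3. How do the limits depend on the spectrum of $A$?

### 1.1 Prior Art

The sparse pseudoinverse was introduced in [4] and placed among the norm-minimizing generalized inverses in [1]. Sparsity and spectra of dual frames are studied in [5], and structured sparse inverses in [6]. The closest work is [2, 3], which proves concentration of the Frobenius norm for Gaussian $A$. Our constant $\gamma$ is a reparametrization of the constant found there. These results bound $\|\operatorname{spinv}(A)\|/\|A^\dagger\|$ by $O(\sqrt m)$.

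A nonlinear random matrix often behaves like a linear one plus independent noise. This is known when the nonlinearity acts entrywise [7, 8], whereas ours is defined by a linear program.

We borrow several techniques. Stability of minimizers is derived from Gordon's inequality in the manner of [9, 10]. We use the Kac–Rice formula [11] and a variant of the fourth moment of a Gaussian determinant [12]. Extreme eigenvalues are tracked by the barriers of [13], with higher powers as in [14]; see [15] for their use with independent columns. One step bounds an eigenvalue through its multiplicity, an idea from [16].

### 1.2 Contributions and Paper Outline

Section 2 fixes notation. Section 3 states the main result, Theorem 3.1. It answers the three questions for rotation-invariant ensembles of proportional dimensions whose singular values converge, without outliers, to a law compactly supported in $(0,\infty)$. Table 1 shows two instances.

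Section 4 derives the theorem from four propositions, which are proved in the Appendix. The central one, Proposition 4.2, shows that the moments of an $\ell^1$ minimizer are very insensitive to a rotation of the $\ell^1$ ball. It rests on an exact formula for the joint law of two minimizers that share a matrix.

| Ensemble, $n=2m$ | Inverse | $\sigma_{\max}$ | $\sigma_{\min}$ | Condition number |
|---|---|---|---|---|
| iid $\mathcal N(0,1/n)$ entries | MPP | 3.41 | 0.59 | 5.83 |
| | sparse | 3.57 | 0.78 | 4.57 |
| uniformly random orthonormal rows | MPP | 1 | 1 | 1 |
| | sparse | 1.71 | 1 | 1.71 |

*Table 1: Limits as $m\to\infty$, evaluated from Examples 3.1 and 3.2. Half of the entries of the sparse pseudoinverse are zero.*

## 2 Definitions and Known Results

All matrices are real, and $m/n\to\delta\in(0,1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$, and a quantity of that order is *negligible*. The group of signed permutation matrices is $\mathcal B_n$.

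For a standard normal variable $g$, define $t,d,\gamma$ by
$$\mathbb P(|g|>t)=\delta,\qquad d=\mathbb E(|g|-t)_+^2,\qquad \gamma=\frac{d-\delta^2}{\delta(\delta-d)} .$$
Integration by parts gives $\delta=\mathbb E|g|(|g|-t)_+=d+t\,\mathbb E(|g|-t)_+$. Together with Cauchy–Schwarz, this shows that $\delta^2<d<\delta$.

### 2.1 The $\ell^1$ Decoder

For $O\in O(n)$ and $h\in\mathbb R^m$, let $x(O,h)=(h,z(O,h))$ minimize $\|O^\top x\|_1$ among the vectors $x\in\mathbb R^n$ whose first $m$ coordinates are $h$. For almost every $O$ the minimizer is unique for all $h$. It is odd and homogeneous in $h$, and $|x(O,h)|\le\sqrt n\,|h|$. For $\Pi\in\mathcal B_n$ and $k=k_1\oplus k_2\in O(m)\times O(n-m)$,
$$x(kO\Pi,\,k_1h)=k\,x(O,h).\tag{1}$$
From now on $O$ is Haar distributed.

### 2.2 The Laplacian on the Orthogonal Group

Let $\partial_{ij}$ be the derivative along rotations in the coordinate plane $(i,j)$. Put $\nabla=(\partial_{ij})_{i<j}$ and $\mathcal L=\frac1n\sum_{i<j}\partial_{ij}^2$. The operator $\mathcal L$ commutes with left and right translations, and
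$$\mathcal L(ff')=f\mathcal Lf'+f'\mathcal Lf+\tfrac2n\nabla f\cdot\nabla f' .$$
Its kernel is spanned by $1$ and $\det$. The smallest nonzero eigenvalue of $-\mathcal L$ is $1-1/n$, attained by linear functions. If $M_1,M_2$ are symmetric and one of them is traceless, then $O\mapsto\langle M_1,OM_2O^\top\rangle$ has eigenvalue $2$.

### 2.3 Three Known Results

**Theorem 2.1** (Gordon's inequality [9]). *Let $G,\xi,\xi'$ be independent with iid standard normal entries. Let $a,b$ range over compact sets, and let $\psi$ be continuous. Then*
$$\mathbb P\big(\min_a\max_b\, b^\top Ga+\psi(a,b)<r\big)\le2\,\mathbb P\big(\min_a\max_b\,|a|\langle\xi',b\rangle+|b|\langle\xi,a\rangle+\psi(a,b)\le r\big).$$

**Theorem 2.2** (Iterated noncommutative Khintchine inequality [17, 18]). *Let $\mathcal H=\mathbb R^{m\times n}$. Let $H$ be an $n\times n$ matrix in the $r$th Wiener chaos over $\mathcal H$, with symmetrized kernel $f\in\mathbb R^n\otimes\mathcal H^{\otimes r}\otimes\mathbb R^n$, so that $\mathbb E\|H\|_F^2=r!\,\|f\|_F^2$. Let $f_a$ be $f$ viewed as an operator from $\mathbb R^n\otimes\mathcal H^{\otimes a}$ to $\mathcal H^{\otimes(r-a)}\otimes\mathbb R^n$. Then for $q\ge1$,*
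$$(\mathbb E\|H\|^q)^{1/q}\le C_{r,q}(\log n)^{r/2}\max_{0\le a\le r}\|f_a\| .$$

**Definition 2.1.** A sequence of symmetric matrices *converges without outliers* to a law $\mu$ if its empirical spectral distribution converges weakly to $\mu$ and the largest distance from an eigenvalue to $\operatorname{supp}\mu$ tends to zero.

For $\mu$ with compact support in $(0,\infty)$, put $\tau=\int\lambda\,d\mu(\lambda)$. Let $\widetilde Z\in\mathbb R^{(n-m)\times m}$ have iid centered normal entries of variance $\gamma\tau/(n-m)$. Let $\nu$ be the limiting Marchenko–Pastur law of $\widetilde Z^\top\widetilde Z$. Denote by $\lambda_-$ and $\lambda_+$ the smallest and largest points in the support of the free convolution $\mu\boxplus\nu$.

**Theorem 2.3** (Strong asymptotic freeness [19]). *Suppose the deterministic $m\times m$ matrices $D^2$ converge without outliers to $\mu$. Then the empirical spectral distribution of $D^2+\widetilde Z^\top\widetilde Z$ converges to $\mu\boxplus\nu$, and its extreme eigenvalues converge to $\lambda_\pm$, in probability.*

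## 3 Extreme Singular Values of the Sparse Pseudoinverse

**Theorem 3.1.** *Let $m/n\to\delta\in(0,1)$ and $A=U[\Sigma\ \ 0]\,O$. Here $U\in O(m)$ and $O\in O(n)$ are Haar distributed, $\Sigma$ is positive diagonal, and the three are independent. Assume that, in probability, $\Sigma^{-2}$ converges without outliers to a law $\mu$ with compact support in $(0,\infty)$. Then $X=\operatorname{spinv}(A)$ satisfies*
$$\sigma_{\max}(X)^2\to\lambda_+,\qquad\sigma_{\min}(X)^2\to\lambda_-$$
*in probability. Its condition number converges to $\sqrt{\lambda_+/\lambda_-}<\infty$.*

The triangle inequality for $\Sigma^{-2}+\widetilde Z^\top\widetilde Z$ gives a bound that does not involve $\mu$.

**Corollary 3.1.** *Under the same assumptions, with $\rho=\delta/(1-\delta)$,*
$$\lim\frac{\|\operatorname{spinv}(A)\|^2}{\|A^\dagger\|^2}\le1+\gamma(1+\sqrt\rho)^2 .$$

**Example 3.1** (Random tight frames). For $\Sigma=I$ we have $\lambda_+=1+\gamma(1+\sqrt\rho)^2$ and $\lambda_-=1+\gamma(1-\sqrt\rho)_+^2$. Corollary 3.1 is therefore sharp.

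**Example 3.2** (Gaussian matrices). For iid $\mathcal N(0,1/n)$ entries, $\mu$ is the inverse Marchenko–Pastur law. Adding the $R$-transforms of $\mu$ and $\nu$ to $1/w$ gives
$$\mathcal K(w)=\frac1w+\frac{2}{1-\delta+\sqrt{(1-\delta)^2-4\delta w}}+\frac{\gamma(1-\delta)}{(1-\delta)^2-\gamma\delta w}.$$
The edges are its critical values, $\lambda_-=\max_{w<0}\mathcal K(w)$ and $\lambda_+=\min_{0<w<w_0}\mathcal K(w)$, where $w_0=(1-\delta)^2/(\delta\max\{4,\gamma\})$.

## 4 Comparison with a Gaussian Model

We show that the nullspace components $z$ of the columns can be replaced, one at a time, by independent Gaussian vectors.

### 4.1 One Column for a Fixed Matrix

We begin with a weak concentration property.

**Proposition 4.1.** *For a fixed unit vector $h$, $\mathbb E|z(O,h)|^2\to\gamma$. Next, let $L\in\mathbb R^{m\times m}$ be fixed with singular values in $[c,C]$, and let $u$ be uniform on the unit sphere of a fixed subspace of dimension at least $cm$. Put $\xi=(u,z(O,Lu))$. Then w.o.p. over $O$, for every $1$-Lipschitz $f$,*
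$$|\xi|\le C\quad\text{and}\quad|f(\xi)-\mathbb E_uf(\xi)|\le Cn^{-1/12}$$
*hold w.o.p. over $u$, uniformly in $f$.*

The covariance is needed with much higher precision. For $\omega$ uniform on the unit sphere of $\mathbb R^m$, put $T_p(O)=\mathbb E_\omega\,x(O,\omega)^{\otimes p}$.

**Proposition 4.2.** *Let $p\in\{2,4,6\}$ and $\Lambda\ge1/2$. Let $T_p^{\ge\Lambda}$ be the projection of $T_p$ on the eigenspaces of $-\mathcal L$ with eigenvalue at least $\Lambda$. For $n$ large depending on $\Lambda$, and with $C$ independent of $\Lambda$,*
$$\mathbb E\|T_p^{\ge\Lambda}\|_F^2\le C\Lambda^{-1}n^{-p/2-1}.$$

By (1), $T_p$ is orthogonal to $\det$, so the case $\Lambda=1/2$ bounds $T_p-\mathbb ET_p$. That bound alone would still allow finitely many outliers. The decay in $\Lambda$, combined with the symmetries of the $\ell^1$ ball, excludes them.

**Proposition 4.3.** *Let $h\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is deterministic, $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le C/n$. Then*
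$$\mathbb E_h\big[x(O,h)x(O,h)^\top\big]=\Big(\Gamma\oplus\frac{\gamma}{n-m}I\Big)+M'+M'',$$
*where $\|M'\|=o(1/n)$ deterministically and $\mathbb E\|M''\|_F^2=o(1/n^2)$, uniformly in $\Gamma$.*

### 4.2 Replacing One Column

By conditioning and passing to subsequences, we may take $\Sigma$ deterministic. Put $D=\Sigma^{-1}$ and $u_j=U^\top e_j$. The $j$th column of $X$ is $O^\top x(O,Du_j)$. With $\widetilde Z$ independent of $A$, define
$$Z_j=\sum_{i\le j}z(O,Du_i)\,u_i^\top+\widetilde Z\sum_{i>j}u_iu_i^\top,\qquad S_j=D^2+Z_j^\top Z_j .$$
Then $S_0$ is the matrix of Theorem 2.3, and $US_mU^\top=X^\top X$.

Fix $\eta>0$ and $k=20$. The *soft edges* $e_\pm(S)$ are the unique numbers $e_\pm>\lambda_{\max}(\pm S)$ with $\operatorname{tr}(e_\pm\mp S)^{-k}=m\eta^{-k}$. They satisfy
$$\eta m^{-1/k}\le e_\pm(S)-\lambda_{\max}(\pm S)\le\eta .\tag{2}$$
For a fixed integer $r\ge1$, put $\mathbf e(S)=(e_+(S),e_-(S),\frac1m\operatorname{tr}S^r)$.

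**Proposition 4.4.** *Let $\epsilon>0$, and let $\psi$ be smooth and compactly supported on $\mathbb R^3$. Uniformly in $j\le(1-\epsilon)m$,*
$$\mathbb E\psi(\mathbf e(S_{j+1}))-\mathbb E\psi(\mathbf e(S_j))=o(1/n).$$

### 4.3 Proof of Theorem 3.1

Let $J=\lfloor(1-\epsilon)m\rfloor$. Sum Proposition 4.4 over $j<J$, with bump functions $\psi$, and use Theorem 2.3 and (2). Since $\eta$ and $r$ are arbitrary, two things follow in probability. The spectrum of $S_J$ lies in $[\lambda_--o(1),\lambda_++o(1)]$, and its empirical distribution converges to $\mu\boxplus\nu$.

The matrix $S_m-S_J$ has rank at most $2(m-J)$, and $\epsilon$ is arbitrary. So the empirical spectral distribution of $X^\top X$ also converges to $\mu\boxplus\nu$. Hence $\sigma_{\max}(X)^2\ge\lambda_+-o(1)$ and $\sigma_{\min}(X)^2\le\lambda_-+o(1)$.

For the reverse inequalities, note that the leading $J\times J$ block of $X^\top X$ is a compression of $S_J$. Let $v$ be a uniformly chosen unit eigenvector for an extreme eigenvalue $\lambda$ of $X^\top X$. The columns of $X$ are exchangeable, so $\mathbb E\sum_{i>J}v_i^2\le2\epsilon$. With probability at least $1-2\sqrt\epsilon$, deleting these coordinates changes the Rayleigh quotient by at most $C\epsilon^{1/4}\|X\|^2$. Thus $\lambda$ is within $C\epsilon^{1/4}\|X\|^2+o(1)$ of $[\lambda_-,\lambda_+]$. Apply this first to the largest eigenvalue, then to the smallest, and let $\epsilon\to0$. ∎

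## 5 Conclusion

For the ensembles of Theorem 3.1, maximal sparsity costs only a constant factor in worst-case stability, and this factor can be computed. For a large $m\times2m$ Gaussian matrix, the sparse pseudoinverse exceeds the MPP by less than five percent in spectral norm and has a smaller condition number.

Rotation invariance is essential to the proof. Even the Frobenius norm appears not to be universal over iid ensembles [3], so other entry distributions may have other limits. Rates of convergence, fluctuations at the edge, and the regimes $\delta\to0$ and $\delta\to1$ are left open.

## Appendix A: Proofs of Formal Statements

Auxiliary symbols are local to each subsection.

### A.1 Proof of Proposition 4.1

In this proof $\delta,t,d$ are evaluated at $m/n$. Let $G$ be an $m\times n$ standard Gaussian matrix, $g$ a unit vector and $\epsilon_0=n^{-1/3}$. Consider the dual programs
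$$\min\{\|v\|_1:Gv=g\}=\max\{\langle\lambda,g\rangle:\|G^\top\lambda\|_\infty\le1\}.$$
Write $s=\sqrt n|v|$ and $\beta=|\lambda|$. With $g_0$ standard normal, put
$$f(s)=\sqrt{1+\delta s^2}-\sqrt d\,s,\qquad\phi(\beta)=\mathbb E(\beta|g_0|-1)_+^2,\qquad c_*=\frac{\sqrt{1-d/\delta}}{t}.$$
The function $f$ is convex and grows linearly. It has the nondegenerate minimum $tc_*$ at $s_*^2=d/(\delta(\delta-d))$. Since $\phi'(\beta)=2\beta\,\mathbb P(|g_0|>1/\beta)$, the function $\beta^2-\phi(\beta)/\delta$ has the unique nondegenerate maximum $c_*^2$ at $\beta=1/t$.

We claim that w.o.p. all feasible $v$ with $\|v\|_1\le2c_*$, and all feasible $\lambda$ with $\langle\lambda,g\rangle\ge c_*/2$, satisfy
$$t\|v\|_1\ge f(s)-C\epsilon_0(1+s),\qquad\langle\lambda,g\rangle^2\le\beta^2-\phi(\beta)/\delta+C\epsilon_0 .\tag{3}$$

For the first inequality, apply Theorem 2.1 to $\min_v\max_{|b|=1}b^\top(Gv-g)$, with $v$ in the closure of the set that violates it. Split $\xi$ into its soft-thresholding at level $t$ and a part bounded by $t$. This shows that w.o.p. the auxiliary objective is at least $f(s)-2\epsilon_0s-t\|v\|_1\ge\epsilon_0$. So that set contains no feasible point.

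For the second, feasible $\lambda$ are bounded w.o.p. Apply the theorem in the same way to $\min_\lambda\max_{|b|=1}(b^\top G^\top\lambda-\|b\|_1)$. W.o.p. the auxiliary objective is at least
$$\sqrt n\Big(\sqrt{\phi(\beta)}-\sqrt{\delta(\beta^2-\langle\lambda,g\rangle^2)}-C\epsilon_0\Big),$$
which proves the claim.

By (3) and strong duality, the optimal value is $c_*+O(\epsilon_0)$. Moreover, all $O(\epsilon_0)$-optimal points satisfy
$$\sqrt n|v|=s_*+O(n^{-1/6}),\qquad|\lambda|=1/t+O(n^{-1/6}).\tag{4}$$
These points form convex sets. By the parallelogram law, the sets of such $\sqrt n\,v$ and of such $\lambda$ have diameter $O(n^{-1/12})$.

Suppose $|g'-g|=O(\epsilon_0)$ and $(v',\lambda')$ is optimal for $g'$. W.o.p. $\|G^\dagger w\|_1\le C|w|$ for all $w$, so $v'+G^\dagger(g-g')$ and $\lambda'$ are $O(\epsilon_0)$-optimal for $g$. Hence the optimal $\sqrt n\,v$ and $\lambda$ move by $O(n^{-1/12})$.

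Write $G=[B\ \ 0]O$ with $B=(GG^\top)^{1/2}$ independent of $O$. Then $Ov=x(O,B^{-1}g)$. W.o.p. the singular values of $B/\sqrt n$ lie in $[c,C]$, and $n|B^{-1}g|^2=1/(1-\delta)+o(1)$. Since $(1-\delta)s_*^2-1=\gamma$, (4) and the bound $|x|\le\sqrt n|h|$ give the first assertion.

For $h=B^{-1}g$, the certificate $y(O,h)=OG^\top\lambda$ depends only on $O$ and $h/|h|$. By the above and (1), each fixed $u$ has the following property w.o.p. over $O$: the vector
$$\bar\xi(u)=\big(u,\ z(O,Lu),\ y(O,Lu)/\sqrt n\big)$$
is bounded, and varies by $O(n^{-1/12})$ on the $\epsilon_0$-ball around $u$. By Fubini's theorem and Markov's inequality, w.o.p. over $O$ this property holds w.o.p. over $u$.

Now let $F$ be $1$-Lipschitz. By Lévy's isoperimetric inequality, w.o.p. $u$ is within $\epsilon_0$ both of a point where $F(\bar\xi)$ is at most its median and of a point where it is at least its median. So $F(\bar\xi)$ is within $O(n^{-1/12})$ of its median. The median can be replaced by the mean because $|\bar\xi|\le C\sqrt n$ always. This proves the proposition, even with $\bar\xi$ in place of $\xi$. ∎

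### A.2 Proof of Proposition 4.2

**Step 1: Reduction to two minimizers.** Let $G=[B\ \ 0]O$ be as above, and let $g_1,g_2\sim\mathcal N(0,I_m)$ be independent. For $Q\in O(n)$, let $x_1$ minimize $\|x\|_1$ subject to $Gx=g_1$, and let $x_2$ minimize $\|Q^\top x\|_1$ subject to $Gx=g_2$. Put
$$F(Q)=\mathbb E(\sqrt n\langle x_1,x_2\rangle)^p=n^{p/2}\,\mathbb E\langle T^B(O),T^B(OQ)\rangle,\qquad T^B(O)=\mathbb E_{g_1}x(O,B^{-1}g_1)^{\otimes p}.$$
Let $Q_s$ be the Brownian motion generated by $\mathcal L$, started at $I$. We will show that for $s=n^{-K}$, with $K$ a large constant,
$$F(I)-\mathbb EF(Q_s)\le Cs/n .\tag{5}$$

This suffices. The vector $B^{-1}g_1$ is rotation invariant, so $\mathbb E_BT^B=\mathbb E|B^{-1}g_1|^p\,T_p$, and the scalar is at least $c$. The operator $I-e^{s\mathcal L}$ is positive semidefinite, so (5) and Jensen's inequality give
$$\mathbb E\langle T_p,(I-e^{s\mathcal L})T_p\rangle\le Cs\,n^{-p/2-1}.$$
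Finally, $1-e^{-s\lambda}\ge s\Lambda/2$ when $\lambda\ge\Lambda$ and $s\Lambda\le1$.

**Step 2: The joint density.** Encode a minimizer by $w=(S,x,y)$, where $S$ is the support of $x$ and $y=G^\top\lambda$ is the dual certificate. Almost surely $|S|=m$, $y_S=\operatorname{sign}x_S$, and $|y_i|<1$ off $S$. Densities refer to counting measure in $S$ times $dx_S\,dy_{S^c}$. The second minimizer is encoded in the coordinates rotated by $Q$.

In the original coordinates, let $x_j,y_j$ be the primal and dual vectors, and let $P_j$ be the projection on the $m$-dimensional support subspace. For $k\in\{1,2\}$ minimizers, put
$$X=[x_j]_{j\le k},\qquad Y=[y_j]_{j\le k},\qquad\mathsf C=(I+XX^\top)^{-1},\qquad F_j=\operatorname{range}P_j\cap(\operatorname{range}Y)^\perp .$$
We claim that where $Y$ has rank $k$, the joint density is a constant multiple of
$$\frac{\mathcal J_k\,\prod_{j\le k}\det(Y^\top P_jY)\det(\mathsf C|_{F_j})}{\det(I+X^\top X)^{(m-k)/2}\,\det(Y^\top\mathsf C^{-1}Y)^{(n-m+2k)/2}} .\tag{6}$$
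Here $\mathsf C|_{F_j}$ is the restricted quadratic form, $\mathcal J_1=1$, and
$$\mathcal J_2=m(m-1)\int_0^1u\,\det\big(I-u\,\mathsf P_1(I-\mathsf P_2)\mathsf P_1\big)\,du,\tag{7}$$
where $\mathsf P_j$ is the $\mathsf C$-orthogonal projection on $F_j$.

To prove this, let $G_j$ be the restriction of $G$ to $\operatorname{range}P_j$. The substitution $g_j=Gx_j$ has Jacobian $|\det G_j|$. The Kac–Rice formula for the equations $P_jG^\top\lambda_j=P_jy_j$ contributes the same factor again. With $W=[\lambda_j]_{j\le k}$, the density is therefore proportional to
$$\int p_{G^\top W}(Y)\ \mathbb E\Big[e^{-\|GX\|_F^2/2}\prod_j(\det G_j)^2\ \Big|\ G^\top W=Y\Big]\,dW,$$
where $p_{G^\top W}$ is the density of $G^\top W$. The exponential weight turns the rows of $G$ into $\mathcal N(0,\mathsf C)$ vectors and gives a factor $(\det\mathsf C)^{m/2}$. The density of $G^\top W$ at $Y$ then becomes proportional to
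$$(\det\mathsf C)^{-k/2}\det(W^\top W)^{-n/2}\exp\big(-\tfrac12\operatorname{tr}[(W^\top W)^{-1}Y^\top\mathsf C^{-1}Y]\big).$$
Let $\widetilde G$ be the component of $G$ in $(\operatorname{range}W)^\perp$. Its $m-k$ rows are not affected by the conditioning. By block triangularity,
$$(\det G_j)^2=\frac{\det(Y^\top P_jY)}{\det(W^\top W)}\,\det(\widetilde G|_{F_j})^2 .$$
The substitution $W\to W(Y^\top\mathsf C^{-1}Y)^{1/2}$ now produces the denominator of (6).

It remains to evaluate $\mathbb E\prod_j\det(\widetilde G|_{F_j})^2$. Whitening extracts $\prod_j\det(\mathsf C|_{F_j})$, which settles the case $k=1$. For $k=2$, pass to canonical variables. The two square matrices then have independent pairs of columns, with correlations $r_1,\dots,r_{m-2}$. The expectation is affine in each $r_i^2$.

If $l$ of the $r_i$ equal $1$ and the others vanish, Gram–Schmidt shows that the expectation is $((m-2)!)^2$ times
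$$\prod_{i=0}^{l-1}\frac{m-i}{m-2-i}=m(m-1)\int_0^1u(1-u)^{m-2-l}\,du .$$
The determinant in (7) equals $\prod_i(1-u(1-r_i^2))$. So (7) is also affine in each $r_i^2$ and takes the same values on $\{0,1\}^{m-2}$. This proves (6).

**Step 3: Regular minimizers.** For one minimizer, put $a=\langle x,y\rangle/|y|$ and $b^2=|x|^2-a^2$. By A.1, w.o.p.
$$|x|^2=\frac d{\delta-d}+o(1),\qquad\frac{\|x\|_1^2}{m|x|^2}=\frac{(\delta-d)^2}{\delta d\,t^2}+o(1).\tag{8}$$
In particular $a/|x|\ge c$. Condition on $x/|x|$ and $y$. By (6), the density of $\log|x|$ has logarithmic derivative
$$n\Big(\frac{\delta}{1+|x|^2}-\frac{(1-\delta)a^2}{1+a^2}+o(1)\Big).$$
The expression in parentheses, without its $o(1)$, is strictly decreasing in $|x|$, so it is $o(1)$ w.o.p. Together with (8), this shows that w.o.p. $a$ and $b$ are within $o(1)$ of constants. With $\alpha=1+a^2$ and $\varsigma=b^2/\alpha$, these constants satisfy
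$$\delta=(1-\delta)a^2(1+\varsigma),\qquad\varsigma=\frac{d-\delta^2}{(1-\delta)(\delta-d)}>0 .\tag{9}$$

We also have, w.o.p.,
$$\|x\|_\infty\le n^{-1/2}\log n,\qquad\|x\|_4^4\le C/n .\tag{10}$$
The argument is equivalence of ensembles, as in [20]. For $k=1$, (6) depends on $x$ only through $|x|$ and $\|x\|_1$. Given these norms and $y$, the variables $\sqrt n|x_i|$, $i\in S$, can therefore be viewed as iid with any density proportional to $e^{-\theta_1u-\theta_2u^2}$ on $u>0$, conditioned on their sum and their sum of squares.

By (8), their first two empirical moments are close to those of a multiple of $|g_0|-t$ given $|g_0|>t$. That law belongs to this family, with $\theta_2>0$. We can thus match the moments exactly, with $(\theta_1,\theta_2)$ in a compact subset of $\{\theta_2>0\}$. By the local limit theorem for densities, the conditioning increases the density of either half of the coordinates by at most a constant factor. This gives (10).

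Call $w$ *regular* if it has the properties established in this step. The definition is $\mathcal B_n$-invariant.

**Step 4: The likelihood ratio.** Let $\mathsf K$ be the density for $k=2$ divided by the product of the two densities for $k=1$. By (6), it is unchanged if $y_1,y_2$ are normalized to unit length, which we now do.

The law of one minimizer is $\mathcal B_n$-invariant. We may therefore fix regular $w_1,w_2$ and place the second by $\Omega=Q\Pi$, with $\Pi$ uniform on $\mathcal B_n$. Then $\mathsf K$ is a function of $\Omega\in O(n)$. All estimates below are uniform in regular $w_1,w_2$.

The matrices $V_j=[\,y_j,\ (x_j-a_jy_j)/b_j\,]$ have orthonormal columns. Collect in a vector $\sigma$ the entries of
$$R=V_1^\top V_2,\qquad V_1^\top P_1V_2,\qquad V_1^\top P_2V_2,$$
and in a vector $\varepsilon$ the entries of
$$V_2^\top P_1V_2-\tfrac mnI,\qquad V_1^\top P_2V_1-\tfrac mnI,\qquad\tfrac1n\operatorname{tr}(P_1P_2)-(\tfrac mn)^2 .$$
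Then $\mathcal L\sigma=-(1-1/n)\sigma$ and $\mathcal L\varepsilon=-2\varepsilon$.

Call a function $f$ of $\Omega$ *tame* if $|f|+|\nabla f|+|\mathcal Lf|\le C$ and its derivatives of order at most three are $O(n^C)$. Consider a product of $i$ factors, each equal to $\Omega$, $\Omega^\top$ or a fixed contraction. Its normalized trace, and its matrix elements between unit vectors, are tame with constant $Ci^2$. This follows from the identity $\sum_{i<j}E_{ij}ME_{ij}=M^\top-(\operatorname{tr}M)I$ for the rotation generators $E_{ij}$. Smooth functions of boundedly many tame functions are tame.

We claim that for $(\sigma,\varepsilon)$ in a fixed neighborhood of zero,
$$\mathsf K=c_n\,e^{n\theta(R)}\big(j(\sigma,\varepsilon)+n^{-1}\cdot\text{tame}\big).\tag{11}$$
Here $c_n$ depends only on $m,n$. The function $j$ is smooth and even in $\sigma$, with $c\le j(0,0)\le C$. The exponent is
$$\theta(R)=-\frac m{2n}\log\det(I+X^\top X)-\frac{n-m}{2n}\log\det(Y^\top\mathsf C^{-1}Y)+\text{const},\qquad\theta(0)=0 .$$

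Apart from $\mathcal J_2$, the remaining factors of (6) are smooth positive functions of $(\sigma,\varepsilon)$. Indeed, the orthogonal projection on $F_j$ is $P_{F_j}=P_j-P_jY(Y^\top P_jY)^{-1}Y^\top P_j$, and
$$\det(\mathsf C|_{F_j})=\det\big(I-(I+X^\top X)^{-1}X^\top P_{F_j}X\big).$$
These factors are unchanged when $(x_2,y_2)$ changes sign, so they are even in $\sigma$.

We turn to $\mathcal J_2$. By the Woodbury formula, $\mathsf P_j-P_j$ is a combination of outer products of columns of $V_1,V_2,P_jV_1,P_jV_2$, with coefficients smooth in $(\sigma,\varepsilon)$. Hence $\tau_i=\frac1n\operatorname{tr}(\mathsf P_1(I-\mathsf P_2))^i$ is tame with constant $C^i$, and
$$\tau_1=\tfrac1n(m-\operatorname{tr}P_1P_2)+n^{-1}\cdot\text{tame}\ \ge c .$$
Put $u=v/n$ in (7). For $v\le\log^2n$, the determinant is
$$\exp\Big(-\sum_{i\ge1}\frac{v^i\tau_i}{i\,n^{i-1}}\Big)=e^{-v\tau_1}\Big(1+\frac{v^2}n\cdot\text{tame}\Big).$$
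For larger $v$, the determinant and its first three derivatives are at most $n^Ce^{-cv}$, since each term contains all but three of the factors $1-u(1-r_i^2)$. Thus $\mathcal J_2=(m/n)^2\tau_1^{-2}+n^{-1}\cdot\text{tame}$, and (11) follows.

**Step 5: A bound on the exponent.** We show that for some $c_0>0$ and all small $R$,
$$\theta(R)\le\tfrac12(1-2c_0)\|R\|_F^2 .\tag{12}$$
The function $\theta$ is even, so it suffices to examine its Hessian at the limiting parameters (9). Put $\ell_0=\langle x_1,x_2\rangle$, $\ell_1=\langle y_1,x_2\rangle$ and $\ell_2=\langle x_1,y_2\rangle$, which are linear in $R$. The Hessian is the quadratic form
$$\mathcal Q(R)=\frac{\delta\,\ell_0^2}{\alpha^2(1+\varsigma)^2}+(1-\delta)\Big[\frac{(R_{11}+a\ell_1+a\ell_2)^2}{\alpha^2}-\frac{\ell_1^2+\ell_2^2}{\alpha}\Big].$$
Symmetrizing $R$ does not decrease $\mathcal Q$ and does not increase $\|R\|_F$. For symmetric $R$, put $v=(a^2R_{11}+2abR_{12})/\alpha$ and $E=a^2R_{11}^2+2\alpha R_{12}^2$. Then $\ell_0=\alpha(v+\varsigma R_{22})$, and the bracket equals $R_{11}^2+v^2-2\varsigma R_{12}^2$. By (9),
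$$\frac{\|R\|_F^2-\mathcal Q(R)}{1-\delta}=(1+\varsigma)E+(\alpha+a^2\varsigma)R_{22}^2-v^2-\frac{a^2}{1+\varsigma}(v+\varsigma R_{22})^2 .$$
Cauchy–Schwarz gives
$$v^2\le\frac{a^2(1+2\varsigma)}{\alpha^2}E,\qquad(v+\varsigma R_{22})^2\le(1+\varsigma)^2\Big(\frac{v^2}{1+2\varsigma}+R_{22}^2\Big).$$
The difference is therefore at least $(1+\varsigma)E/\alpha^2+R_{22}^2$, which is positive definite. This proves (12).

**Step 6: Truncation.** Take $\Omega=\Pi$ first. Let $\pi$ be the permutation underlying $\Pi$, and put $\zeta=\sqrt n\,R\in\mathbb R^4$. The vector $\varepsilon$ depends only on $\pi$. Given $\pi$, we have $\zeta=\sum_i\pm\mathbf c_i$ with independent signs. Let $\Sigma_\pi=\sum_i\mathbf c_i\mathbf c_i^\top$. By (10) and the bound $\operatorname{Var}\sum_iu_iv_{\pi(i)}\le|u|^2|v|^2/(n-1)$,
$$\mathbb E\varepsilon=0,\qquad\mathbb E\Sigma_\pi=I,\qquad\mathbb E\Big[|\varepsilon|^2+\|\Sigma_\pi-I\|^2+\sum_i|\mathbf c_i|^4\Big]\le\frac Cn .\tag{13}$$
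By (10) and Azuma's inequality, for $u>0$,
$$\mathbb P\big(|\sigma|+|\varepsilon|+\|\Sigma_\pi-I\|>u\big)\le C\exp(-cnu^2/\log^8n).\tag{14}$$
With probability bounded below, $|\zeta|\le C$ and $(\sigma,\varepsilon)$ is small. Since $\mathsf K$ has integral at most $1$, (11) gives $c_n\le C$. As $\mathcal J_2\le m^2$, it follows that $\mathsf K\le n^Ce^{n\|R\|_F^2}$ for small $R$, whatever the other statistics.

Under the true joint law, $\|R\|_F\le Cn^{-1/12}$ w.o.p. To see this, condition on $G,g_2,|g_1|$, and apply the result of A.1 to linear functions of $\bar\xi$, which are odd in $g_1$.

Let $\chi$ be a product of smooth cutoffs, one for each entry of $(\sigma,\varepsilon)$. Each equals $1$ when the entry is at most $n^{-1/30}$ in modulus, and $0$ when it exceeds $2n^{-1/30}$. Let $\|Q-I\|\le n^{-2}$. Where $\|R\|_F\le Cn^{-1/12}$ we have $\mathsf K\le e^{Cn^{5/6}}$. So by (14), $\chi=1$ w.o.p. under the true law. Consequently, up to a negligible error, $F(Q)$ is the integral over regular $w_1,w_2$ of $\mathbb E_\Pi\Psi(Q\Pi)$, where
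$$\Psi=\chi\,(\sqrt n\,\ell_0)^p\,\mathsf K$$
is smooth on $O(n)$.

Let $\mathcal W=e^{(1-c_0)|\zeta|^2/2}\,\mathbf 1\{\|R\|_F\le5n^{-1/30}\}$. Call $\pi$ *good* if $\|\Sigma_\pi-I\|\le c_0/2$. The other permutations contribute negligibly, by (14) and $\mathcal W\le e^{Cn^{14/15}}$. Given a good $\pi$, the vector $\zeta$ is subgaussian with variance proxy $\Sigma_\pi$, and $\sqrt n\,\sigma$ is subgaussian with bounded proxy. Hence, with $\varrho=|\sigma|+|\varepsilon|+n^{-1/2}$,
$$\mathbb E\,\mathcal W^{1+c_0/4}\le C,\qquad\mathbb E\,\varrho^2\mathcal W\le C/n .\tag{15}$$

By (11) and (12), the third derivatives of $\Psi$ are at most $n^C\mathcal W(\Pi)$ within distance $n^{-2}$ of $\Pi$. For large $K$, the Brownian motion stays within $n^{-K/4}$ of $I$ up to time $s$, except with probability $e^{-n^2}$. By Dynkin's formula, (5) will follow from
$$\mathbb E_\Pi\,\mathcal L\Psi(\Pi)=O(1/n).\tag{16}$$

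**Step 7: The cancellation.** Let $f(\zeta)$ be the product of $(\sqrt n\,\ell_0)^pe^{n\theta(R)}$ and the cutoffs in $R$. By (12), its derivatives of order at most six are $O(\mathcal W)$. The other cutoffs affect (16) negligibly, by (14) and (15). Since $j$ is even in $\sigma$,
$$j+n^{-1}\cdot\text{tame}=j_0+j_1(\varepsilon)+j_2 ,$$
with $j_0$ constant and $j_1$ linear. The remainder satisfies $|j_2|+|\mathcal Lj_2|\le C\varrho^2$ and $|\nabla j_2|\le C\varrho$.

We have $\frac1n\nabla\zeta_{ab}\cdot\nabla\zeta_{a'b'}=\mathbf 1_{a=a'}\mathbf 1_{b=b'}-\zeta_{ab'}\zeta_{a'b}/n$. Therefore $|\nabla f|\le C\sqrt n\,\mathcal W$ and
$$\mathcal Lf=f_0+O(\mathcal W/n),\qquad f_0=\Delta_\zeta f-\zeta\cdot\nabla_\zeta f .$$
The function $f_0$ has mean zero under the standard Gaussian law. The product rule gives $\mathcal L(fj_2)=O(\varrho^2\mathcal W)$.

Up to a constant and a scale factor, an entry $\varepsilon_i$ equals $\langle M_1,M_2\rangle$, where $M_j$ is either $P_j$ or a symmetrized outer product of columns of $V_j$. So $\nabla\varepsilon_i\cdot\nabla R$ is a multiple of $V_1^\top[M_1,M_2]V_2$. If one $M_j$ is an outer product, this is $O(|\sigma|)$. If both are projections, it vanishes at $\Omega=\Pi$, where they are diagonal. By (15),
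$$c_n^{-1}\,\mathbb E\mathcal L\Psi=j_0\,\mathbb Ef_0+\mathbb E\big[j_1(\varepsilon)(f_0-2f)\big]+O(1/n).\tag{17}$$

Let $\varphi\in\{f,f_0\}$, and let $\Phi(\Sigma)$ be the mean of $\varphi$ under $\mathcal N(0,\Sigma)$. For good $\pi$, replace the signs in $\zeta$ by Gaussians one at a time. Three moments match, and all hybrids are subgaussian with proxy $\Sigma_\pi$. This and Taylor's formula give
$$\mathbb E[\varphi(\zeta)\mid\pi]=\Phi(I)+\Phi'(I)(\Sigma_\pi-I)+O\Big(\|\Sigma_\pi-I\|^2+\sum_i|\mathbf c_i|^4\Big).$$
By (13), $\mathbb E\varphi=\Phi(I)+O(1/n)$ and $\mathbb E[\varepsilon\varphi]=O(1/n)$. For $\varphi=f_0$ we have $\Phi(I)=0$. So (17) is $O(1/n)$, which proves (16). ∎

### A.3 Proof of Proposition 4.3

Let $\gamma_n=\mathbb E|z(O,\omega)|^2$. Since $\gamma_n\to\gamma$, the difference can be put in $M'$. For unit $\omega$, define
$$\phi^0(O,\omega)=zz^\top-\frac{\gamma_n}{n-m}I,\qquad\phi^1(O,\omega)=z,\qquad z=z(O,\omega).$$
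Both have mean zero in $O$, by (1). With $\hat h=h/|h|$, the two blocks to be estimated are
$$M(\phi,\Gamma)=\mathbb E_h\big[|h|^2\,\phi(O,\hat h)\otimes\hat h^{\otimes k}\big],\qquad\phi=\phi^k,\quad k\in\{0,1\}.$$
Fix $\Lambda\ge1$. We approximate $M(\phi,\Gamma)$, with mean squared Frobenius error $(C/\Lambda+o(1))n^{-2}$, by a matrix of spectral norm at most $n^{-6/5}$. Letting $\Lambda$ grow slowly then proves the proposition.

**Step 1: Spherical harmonics.** Expand $\phi=\sum_\ell\phi_\ell$ in spherical harmonics of $\omega$. Only $\ell\equiv k\pmod2$ occur. Let $a_\ell=\mathbb E\|\phi_\ell\|_F^2$, so that $\sum a_\ell\le C$. By (1), different degrees are uncorrelated, and
$$\mathbb E_O\langle\phi_\ell(O,\omega),\phi_\ell(O,\omega')\rangle=a_\ell\,\mathsf G_\ell(\langle\omega,\omega'\rangle).$$
The Gegenbauer polynomial here is $\mathsf G_\ell(q)=\mathbb E(q+\mathrm i\sqrt{1-q^2}\,\vartheta)^\ell$, where $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Hence
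$$\mathbb E\|M(\phi,\Gamma)\|_F^2=\sum_\ell a_\ell\,\kappa_\ell(\Gamma,\Gamma),\qquad\kappa_\ell(\Gamma,\Gamma')=\mathbb E\big[|h|^2|h'|^2\,\mathsf G_\ell(q)\,q^k\big],\tag{18}$$
where $h'\sim\mathcal N(0,\Gamma')$ is independent of $h$ and $q=\langle\hat h,\hat h'\rangle$. All moments of $\sqrt n\,q$ and $\sqrt n\,\vartheta$ are bounded, so
$$|\kappa_\ell|\le Cn^{-\min(\ell+k,6)/2}.$$
The degrees with $\ell+k\ge6$ thus contribute $O(n^{-3})$. Formula (18) also holds for spectral projections of $\phi$ under $\mathcal L$, since they preserve the symmetries (1).

Now let $\ell+k\le4$. The function $\phi_\ell(O,\cdot)$ is the image of $\mathbb E_\omega[\phi\otimes\omega^{\otimes\ell}]$ under a fixed linear map of norm $O(n^{\ell/2})$ into $L^2$ of the sphere. That tensor is a block of $T_p-\mathbb ET_p$ with $p=\ell+2-k\in\{2,4,6\}$. By Proposition 4.2,
$$a_\ell\le Cn^{(\ell+k)/2-2},$$
and the part of $\phi_\ell$ with eigenvalues at least $\Lambda$ obeys this bound with an extra factor $1/\Lambda$.

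Let $\psi$ be the part of $\phi$ with $\ell+k\le4$ and eigenvalues below $\Lambda$. By (18), we may replace $\phi$ by $\psi$.

**Step 2: Making $\Gamma$ symmetric.** By (1), we may take $\Gamma$ diagonal with decreasing entries. Split the indices into consecutive groups of sizes $m_i\in[\sqrt n,3\sqrt n]$. Averaging $\Gamma^{1/2}$ over each group gives $\Gamma'$ with $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le Cn^{-1/2}$.

Under the natural coupling, replacing $\Gamma$ by $\Gamma'$ changes $|h|$ and $\sqrt n\,q$ by $o(1)$ in every $L^r$. Also, $n^{(\ell+k)/2}\mathsf G_\ell(q)q^k$ is a polynomial in $\sqrt n\,q$ with bounded coefficients. Therefore
$$\kappa_\ell(\Gamma,\Gamma)-2\kappa_\ell(\Gamma,\Gamma')+\kappa_\ell(\Gamma',\Gamma')=o(n^{-(\ell+k)/2}),$$
and we may replace $\Gamma$ by $\Gamma'$.

**Step 3: Approximation by a Gaussian polynomial.** Regard $M(\psi,\Gamma')$ as a block of an $n\times n$ matrix, and put $\widehat M(O)=O^\top M(\psi,\Gamma')\,O$. Then
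$$\mathbb E\|\widehat M\|_F^2\le Cn^{-2},\qquad\mathbb E\|\nabla\widehat M\|_F^2\le C\Lambda n^{-1}.$$
By (1), $\widehat M(\mathsf kO\Pi)=\Pi^\top\widehat M(O)\Pi$ for $\Pi\in\mathcal B_n$ and $\mathsf k\in\prod_iO(m_i)\times O(n-m)$. In particular, $\widehat M$ depends only on the first $m$ rows of $O$.

Generate these rows by Gram–Schmidt from a standard Gaussian matrix, $G=[L\ \ 0]O$, with $L$ lower triangular and independent of $O$. In the first $m$ rows, the entries of $dO\,O^\top$ above the diagonal equal those of $L^{-1}dG\,O^\top$. Since $\mathbb E\|L^{-1}\|^2\le C/n$,
$$\mathbb E\|\nabla_G\widehat M\|_F^2\le C\Lambda n^{-2}.$$
The Wiener chaoses of order above $\Lambda^2$ therefore contribute at most $Cn^{-2}/\Lambda$.

**Step 4: Multiplicities.** Let $f$ be the kernel of one of the remaining chaoses. It is invariant under $\prod_i\mathcal B_{m_i}\times\mathcal B_n$. So the singular subspaces of $f_a$ in $\mathbb R^n\otimes\mathcal H^{\otimes a}$ are invariant under this group.

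Each such subspace contains a character of the subgroup of sign changes. This character is a product of at most $2a+1$ signs. It is nontrivial, because changing all signs acts as $-1$. Permutations carry it to at least $\sqrt n$ distinct characters. Every singular value of $f_a$ thus has multiplicity at least $\sqrt n$, and
$$\|f_a\|\le n^{-1/4}\|f\|_F\le Cn^{-5/4}.$$
By Theorem 2.2, the sum of the remaining chaoses has spectral norm at most $n^{-6/5}$ w.o.p. The complementary event contributes negligibly. ∎

### A.4 Proof of Proposition 4.4

**Step 1: The two updates.** Condition on $\mathcal F=\sigma(O,\widetilde Z,u_1,\dots,u_j)$, and write $Z=Z_j$, $S=S_j$. The vector $u=u_{j+1}$ is uniform on the unit sphere of $W=\{u_1,\dots,u_j\}^\perp$. For $z\in\mathbb R^{n-m}$, put $v=z-Zu$ and
$$S^+=D^2+(Z+vu^\top)^\top(Z+vu^\top).$$
The *true update* $z=z(O,Du)$ gives $S_{j+1}$. The *Gaussian update* takes a fresh $z\sim\mathcal N(0,\frac{\gamma\tau}{n-m}I)$. It merely resamples $\widetilde Zu$, so it preserves the unconditional law of $S_j$. It suffices to compare the two updates.

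If $\|S\|$ exceeds a large constant, so does $2\|S^+\|$ w.o.p. Indeed, the two quadratic forms agree on $u^\perp$, and $u$ is almost orthogonal to a top eigenvector of $S$. Then $\psi$ vanishes for both updates. So assume $\|Z\|\le C$.

Let $\xi=(u,z)$. Under the Gaussian update its covariance $\Sigma_0$ has norm $O(1/n)$. For the true update we use Proposition 4.3 and homogeneity, with $\Gamma$ proportional to $DP_WD/(m-j)$. The latter matrix is independent of $O$, and its trace is $\tau+o(1)$ w.o.p. For both updates and every $\mathcal F$-measurable symmetric $B$, we obtain
$$\big|\mathbb E[\xi^\top B\xi\mid\mathcal F]-\operatorname{tr}B\Sigma_0\big|\le\frac{\beta\|B\|_F+o(1)\operatorname{tr}|B|}{n},\qquad\mathbb E\beta^2=o(1),\tag{19}$$
with $\beta$ measurable with respect to $\mathcal F$. Discarding an event of probability $o(1/n)$, we may assume $\beta=o(\sqrt n)$. By Proposition 4.1, w.o.p.
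$$\xi^\top B\xi=\mathbb E[\xi^\top B\xi\mid\mathcal F]+O(n^{-1/12}\|B\|).\tag{20}$$

Put $a=Z^\top v$. The increment of $\operatorname{tr}S^r$ is a polynomial in $|v|^2$ and the entries of $[u,a]^\top S^i[u,a]$. By (19) and (20), w.o.p. it is within $o(1)$ of a bounded $\mathcal F$-measurable number common to both updates. We now treat the soft edges.

**Step 2: The barrier is not crossed.** Fix a sign, and put $H(b)=b\mp S$ and $H^+(b)=b\mp S^+$. Unless stated otherwise, these are evaluated at $b=e=e_\pm(S)$. Put
$$R=H^{-1},\qquad N=\operatorname{tr}R^{k+1},\qquad Q_i=[u,a]^\top R^{i+1}[u,a].$$
By the definition of $e$, we have $\|R\|\le Cn^{1/k}$, $\operatorname{tr}R^i\le Cn$ for $i\le k$, and $cn\le N\le Cn^{1+1/k}$. The update has rank two, and
$$\vartheta:=\frac{\det H^+}{\det H}=(1\mp a^\top Ru)^2-(u^\top Ru)(a^\top Ra\pm|v|^2).\tag{21}$$

We claim that $\vartheta=1+o(1)$ w.o.p. Take the Gaussian update first, and condition instead on $u$ and $Z(I-uu^\top)$. The vectors $Zu$ and $z$ are then iid Gaussian. The matrices $H$ and $H^+$ have the same compression to $u^\perp$, and $\vartheta$ is the ratio of the two Schur complements.

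Fix a bounded $b$ for which this compression is at least $\eta m^{-1/k}$. The Schur complement is then a quadratic polynomial in the column, with coefficients of norm $O(n^{1/k})$. By the Hanson–Wright inequality and a net of values of $b$, the two complements differ by at most $n^{-1/3}$ w.o.p., uniformly in such $b$. At $b=e$ the old complement is $1/(u^\top Ru)\ge cn^{-1/k}$. This proves the claim for the Gaussian update.

By (19)–(21), the values of $\vartheta$ for the two updates agree up to $o(1)$, so the claim holds for both. In particular $H^+$ is positive definite.

**Step 3: The increment of the potential.** We have
$$\Delta:=\operatorname{tr}(H^+)^{-k}-\operatorname{tr}H^{-k}=\frac{(-1)^{k-1}}{(k-1)!}\,\partial_b^k\log\vartheta .$$
This is a polynomial in $\vartheta^{-1}$, $|v|^2$ and the entries of $Q_0,\dots,Q_k$. If $Q_i$ is given weight $i$, every monomial has weight $k$.

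Let $L\to\infty$ sufficiently slowly. Split $Q_i=Q_i^{\le}+Q_i^{>}$ according to whether the eigenvalue of $R$ is at most $L$. By (19) and (20), w.o.p. $Q_i^\le$ is within $o(1)$ of its mean under the Gaussian update. This mean is $O(1)$ for $i<k$ and $O(N/n)$ for $i=k$.

Let $q_i=\operatorname{tr}Q_i^>$. The eigenvalues of $R$ above $L$ sum to at most $Cn/L$, and $n^{1/k-1/12}\to0$. So (19) and (20) give $q_0=o(1)$ w.o.p. The $q_i$ are the moments of a positive measure on $(L,\|R\|]$. Hence
$$q_iq_{i'}\le q_0\,q_{i+i'},\qquad q_i\le q_k/L\quad(i<k),\qquad q_i\le q_0\,N^{i/(k+1)}.\tag{22}$$
Expanding the monomials and using (22), we get w.o.p.
$$\Delta=\bar\Delta+\langle\Theta,Q_k^>\rangle+o(N/n+q_k).\tag{23}$$
Here $\bar\Delta=O(N/n)$ and $\Theta=O(1)$ are $\mathcal F$-measurable and common to both updates.

**Step 4: The increment of the soft edge.** The same expansion with $k+1$ derivatives gives
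$$|\operatorname{tr}(H^+)^{-k-1}-N|\le Cq_{k+1}+L^C(1+q_k)=o(N).$$
So $b\mapsto\operatorname{tr}H^+(b)^{-k}$ has derivative $-kN(1+o(1))$ as long as $|b-e|=o(N^{-1/(k+1)})$. By (22) and (23), $\Delta/N$ is of this order. Therefore, w.o.p.,
$$e_\pm(S^+)-e_\pm(S)=\frac{\bar\Delta+\langle\Theta,Q_k^>\rangle}{kN}+o\Big(\frac1n+\frac{q_k}N\Big)=o(1).$$

By (19), $\mathbb E[q_k\mid\mathcal F]\le C(1+\beta)N/n$. The conditional means of $Q_k^>$ under the two updates differ by at most $C(\beta+o(1))N/n$. Expand $\psi$ to first order around $\mathbf e(S)$. The conditional means of $\psi(\mathbf e(S^+))$ under the two updates then differ by at most $C(\beta+o(1))/n$. Since $\mathbb E\beta\to0$, the proposition follows. ∎
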